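\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\fx}{\operatorname{fx}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\RNE}{\operatorname{RNE}}
\newcommand{\reduce}{\operatorname{reduce}}
\newcommand{\tsum}{\operatorname{sum}}
\newcommand{\rD}{r_{\mathrm{D}}}
\newcommand{\rH}{r_{\mathrm{H}}}
\newcommand{\NaN}{\mathrm{NaN}}
\newcommand{\Bhat}{\widehat{B}}

\begin{document}

\title{Proving Faithfulness of the MXFP4 Integer Semantics with One Rounding Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Faithfulness of the MXFP4 Integer Semantics with One Rounding Lemma}
\institute{}

\maketitle

\begin{abstract}
The scales of an MXFP4 dot product can be applied to every element or once
to the finished sum, and in binary32 the two placements can disagree.
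Vinayakumar proved that an integer state machine reproduces both results,
up to signs of zero and NaN encodings.  The theorem covers every fixed
binary reduction tree on $k$ lanes with $144k\le2^{24}$, scale codes at most
252, and separate operations with round to nearest even and gradual
underflow.  Its proof uses six lemmas and separates two exponent regimes.

We prove the same theorem from one short lemma and one induction.  The
machine is fixed-point arithmetic with the range of binary32, and
fixed-point and floating-point rounding coincide on every number with at
most 24 significant bits, however large or small.  Under the same
assumptions and for $k\ge2$, we then recover the safe band of scale
exponents and show by an explicit input that it is sharp for every tree.
Sharpness of the upper endpoint had been established by a solver for 26
configurations.
\end{abstract}

\section{Introduction}
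\label{sec:intro}

Narrow number formats lower the cost of storing and multiplying the tensors
of large models.  Microscaling formats make up for the lost range by giving
each block of elements a common scale~\cite{ocp}.  In MXFP4 the elements have
four bits and the scale is a power of two.  For blocks $a_1,\dots,a_k$ and
$b_1,\dots,b_k$ with scales $s_A$ and $s_B$, a compiler may evaluate the dot
product as
\[
  \sum_{i=1}^k(s_Aa_i)(s_Bb_i)
  \qquad\text{or as}\qquad
  (s_As_B)\sum_{i=1}^k a_ib_i .
\]
The first is the \emph{direct} form and the second the \emph{hoisted} form.

Binary32 can tell them apart, as this variant of an example
in~\cite{source} shows.  Let $s_A=2^{-7}$ and $s_B=2^{125}$, and take
twenty-nine pairs $(6,6)$, two pairs $(0,0)$, and a final pair $(-6,6)$.
The hoisted form gives $1008\cdot2^{118}$.  The direct form, added from the
left, overflows at $1044\cdot2^{118}>2^{128}$ and gives $+\infty$.

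To decide when the forms are interchangeable, Vinayakumar~\cite{source}
replaces both programs by an integer state machine.  The main theorem of
that paper, \emph{faithfulness}, says that the replacement preserves both
results when the scale codes and the block length are bounded.  The proof
works out the behavior of each kind of operation in each part of the
binary32 range.

Most of that analysis can be avoided.  Binary32 has three limits: a smallest
step, a largest magnitude, and a precision of 24 bits.  The machine keeps
the first two and drops the third.  It is therefore enough to check that no
operation is asked to round a number with more than 24 significant bits.
Whatever overflow or underflow then occurs, it occurs in the same way on
both sides.

Our terms are those of~\cite{source}.  Each index $i$ is a \emph{lane}, the
integer $t=\log_2(s_As_B)$ is the \emph{exponent sum}, and an input that
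separates the forms is a \emph{witness}.  An interval of exponent sums, or
\emph{band}, is \emph{safe} if it has no witness and \emph{sharp} if one
further step at either end produces one.

We obtain two results, under the assumptions of~\cite{source} restated in
Section~\ref{sec:problem}.
\begin{itemize}
\item A self-contained proof of the full faithfulness theorem, in which a
  single lemma carries all the floating-point reasoning
  (Section~\ref{sec:semantics}).
\item A short derivation of the safe band, and a proof that it is sharp for
  every tree with $k\ge2$ and $144k\le2^{24}$, which was left open
  in~\cite[Sect.~4.3]{source} (Section~\ref{sec:bands}).
\end{itemize}

\section{The Two Forms and Their Arithmetic}
\label{sec:problem}

\subsection{Formats}

The elements are $a_i=\alpha_i/2$ and $b_i=\beta_i/2$, where
\[
  \alpha_i,\beta_i\in\{0,\pm1,\pm2,\pm3,\pm4,\pm6,\pm8,\pm12\}.
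\]
Scale codes $e_A$ and $e_B$ denote $s_A=2^x$ and $s_B=2^y$, with $x=e_A-127$
and $y=e_B-127$.  Put
\[
  t=x+y,\qquad E=t-2,\qquad n_i=\alpha_i\beta_i,\qquad N=n_1+\dots+n_k,
\]
so that $|n_i|\le144$.  We assume the \emph{cap} and the \emph{budget}
\begin{equation}
  0\le e_A,e_B\le252,\qquad 144k\le2^{24}. \label{eq:domain}
\end{equation}
The cap says that $-127\le x,y\le125$.  The budget is a strict inequality
in effect, because 3 divides $144k$.

\subsection{Binary32 arithmetic}

We work in $V=\mathbb{R}\cup\{+\infty,-\infty,\NaN\}$ and call its real
members \emph{finite}.  Sums and products in $V$ are exact on reals and obey
the IEEE rules otherwise.  Thus $\infty-\infty=0\cdot\infty=\NaN$, and a sum
or product with a non-finite operand is non-finite.

Let $\RNE$ round to the nearest integer with ties to even.  For real $v$ and
integer $q$, define
\[
  [v]_q=2^q\RNE(v/2^q),\qquad
  \ov(v)=\begin{cases}
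    v, & |v|<2^{128},\\
    \operatorname{sign}(v)\cdot\infty, & |v|\ge2^{128}.
  \end{cases}
\]
Binary32 rounding to nearest even, with gradual underflow, is the map
\begin{equation}
  \fl(v)=\ov\big([v]_{q(v)}\big),\qquad
  q(v)=\min\{q\in\mathbb{Z}: q\ge-149,\ |v|<2^{q+24}\}. \label{eq:fl}
\end{equation}
This is the standard definition: round with no upper limit on the exponent,
then test the rounded value for overflow~\cite[Sect.~7.4]{ieee}; see
also~\cite{compcert}.  In the top binade $q(v)=104$, so \eqref{eq:fl}
overflows from the familiar threshold $2^{128}-2^{103}$ onward.  Both $\ov$
and $\fl$ leave non-finite values unchanged.

\subsection{The two programs}

Fix a tree $\rho$ whose leaves are the $k$ lanes and whose internal nodes
each have two children.  Let $\reduce_\rho$ evaluate it with the operation
$\fl(u+w)$.  The programs are
\begin{align}
  \rD^\rho&=\reduce_\rho\Big(\fl\big(\fl(s_Aa_i)\cdot\fl(s_Bb_i)\big)\Big)_{i=1}^k,
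    \label{eq:direct}\\
  \rH^\rho&=\fl\Big(\fl(s_As_B)\cdot\reduce_\rho\big(\fl(a_ib_i)\big)_{i=1}^k\Big).
    \label{eq:hoisted}
\end{align}

Results are compared by the relation $\simeq$, which identifies the two
zeros and identifies all NaNs.  IEEE addition and multiplication respect
this relation.  We may therefore compute in $V$ throughout, where $\simeq$
is equality.

\section{The Integer Semantics as Fixed-Point Arithmetic}
\label{sec:semantics}

We introduce fixed-point rounding, write the machine in terms of it, and
compare the machine with the programs.

\subsection{The rounding lemma}

Let $\delta=2^{-149}$.  Freezing the exponent in \eqref{eq:fl} at its least
value gives
\[
  \fx(v)=\ov\big([v]_{-149}\big),
\]
which rounds to a multiple of $\delta$ and then tests for overflow.  It too
leaves non-finite values unchanged.  Call $v\in V$ \emph{short} if it is
non-finite or equals $n2^g$ for integers $n$ and $g$ with $|n|<2^{24}$.
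There is no condition on $g$.

\begin{lemma}
\label{lem:short}
If $v$ is short, then $\fl(v)=\fx(v)$.
\end{lemma}

\begin{proof}
We may assume $v=n2^g$ with $|n|<2^{24}$.  Put $q=q(v)$.  If $q=-149$, the
two sides are the same expression.  Otherwise the minimality of $q$ gives
$2^{q+23}\le|v|<2^{g+24}$, so $g\ge q>-149$.  Then $v$ is a multiple of both
$2^q$ and $\delta$, and both sides equal $\ov(v)$. \qed
\end{proof}

\subsection{The state machine}
\label{sec:machine}

The machine of~\cite[Sect.~3.3]{source} is the following.  A state is
$+\infty$, $-\infty$, $\NaN$, or an integer $S$ denoting
$S\,2^{\max(E,-149)}$.  An integer that would denote a magnitude of at least
$2^{128}$ is replaced by the infinity of its sign.  (For $E\le-150$ this
never happens within the budget, and~\cite{source} omits the test.)

\begin{description}
\item[Direct form.] Leaf $i$ receives $n_i$ if $E\ge-149$, and
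  $\RNE(n_i2^{E+149})$ otherwise.  Each internal node receives the sum of
  its children's states.  The output $D$ is the value denoted at the root.
\item[Hoisted form.] The combined scale $\sigma$ is $0$ for $t\le-150$,
  $2^t$ for $-149\le t\le127$, and $+\infty$ for $t\ge128$.  In the middle
  case the output $H$ is the value of a leaf with $N$ in place of $n_i$.
  In the other two cases it is $\sigma\cdot N$.
\end{description}

The leaf rule is the definition of $\fx(n_i2^E)$ written out.  Likewise
$\sigma=\fx(2^t)$, the tie at $t=-150$ going to zero.  So if $\tsum_\rho$
evaluates the tree with the operation $\ov(u+w)$, the outputs are
\begin{equation}
  D=\tsum_\rho\big(\fx(n_i2^E)\big)_{i=1}^k,\qquad
  H=\fx\big(\fx(2^t)\cdot N/4\big). \label{eq:machine}
\end{equation}
A finite node of $\tsum_\rho$ equals the exact sum of the leaves below it,
because its children are finite and $\ov$ has left their sum unchanged.

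\subsection{Faithfulness}

\begin{theorem}[Faithfulness; Theorem 1 of~\cite{source}]
\label{thm:faithful}
Assume \eqref{eq:domain} and separate binary32 operations with round to
nearest even and gradual underflow.  For every binary reduction tree $\rho$
and all elements, $\rD^\rho\simeq D$ and $\rH^\rho\simeq H$.
\end{theorem}

\begin{proof}
We claim that, for every integer $g$,
\begin{equation}
  \reduce_\rho\big(\fl(n_i2^g)\big)_{i=1}^k
  =\tsum_\rho\big(\fx(n_i2^g)\big)_{i=1}^k . \label{eq:tree}
\end{equation}
The leaves agree by Lemma~\ref{lem:short}.  With $h=\max(g,-149)$, each
finite leaf is $2^h$ times the integer $\RNE(n_i2^{g-h})$, whose magnitude
is at most 144.  Every finite sum $u+w$ formed on the right is therefore
$S2^h$ for an integer $S$ with $|S|\le144k<2^{24}$.  Such a sum is short and
a multiple of $\delta$, so
\[
  \fl(u+w)=\fx(u+w)=\ov(u+w).
\]
These equalities also hold for a non-finite sum.  Agreement thus passes from
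children to parent, which proves \eqref{eq:tree}.

In the direct form, $s_Aa_i=\alpha_i2^{x-1}$ is short.  By the cap it is a
multiple of $\delta$ of magnitude at most $12\cdot2^{124}<2^{128}$.  Hence
$\fx$ leaves it unchanged, and by the lemma so does $\fl$.  The same holds
for $s_Bb_i$.  The leaves of \eqref{eq:direct} are thus $\fl(n_i2^E)$, and
\eqref{eq:tree} with $g=E$ gives $\rD^\rho\simeq D$.

The reduction in \eqref{eq:hoisted} is the left side of \eqref{eq:tree} with
$g=-2$.  The right side is $N/4$, since it only involves quarter-integers of
magnitude at most $36k<2^{22}$.  The two remaining arguments of $\fl$ are
$2^t$ and then $\sigma\cdot N/4$, which is $0$, $N2^E$, or non-finite.  Both
are short, so the lemma gives $\rH^\rho\simeq H$. \qed
\end{proof}

In particular, an input is a witness exactly when its integers
$n_1,\dots,n_k,t$ give $D\ne H$.  This is the property on which the integer
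query of~\cite{source} depends.

\section{Safe and Sharp Bands}
\label{sec:bands}

By Theorem~\ref{thm:faithful}, the remaining questions concern only the
machine.

\subsection{The safe band}

For $k\ge2$, let $m_\rho$ be the greatest number of leaves in a proper
subtree of $\rho$, and put
\[
  \Bhat_\rho(k)=129-\lfloor\log_2(144m_\rho)\rfloor,\qquad T=2^{130-t}.
\]
The budget gives $106\le\Bhat_\rho(k)\le122$, and taking logarithms gives
\begin{equation}
  t\le\Bhat_\rho(k)\iff144m_\rho<T. \label{eq:threshold}
\end{equation}
For $-147\le t\le127$ the machine rounds nothing.  Leaf $i$ receives $n_i$,
an integer $S$ overflows exactly when $|S|\ge T$, and $H=\ov(N2^E)$.

\begin{theorem}[Safe band; Theorem 2 of~\cite{source}]
\label{thm:safe}
Under the assumptions of Theorem~\ref{thm:faithful}, if $k\ge2$ and
$-147\le t\le\Bhat_\rho(k)$, then $\rD^\rho\simeq\rH^\rho$.
\end{theorem}

\begin{proof}
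The sum of the $n_i$ over a proper subtree has magnitude at most
$144m_\rho<T$, so no node below the root overflows.  The root receives $N$,
and $D=\ov(N2^E)=H$. \qed
\end{proof}

\subsection{Sharpness for any tree}

The lower witness below is that of~\cite[Sect.~4.2]{source}.  The upper one
extends the opening example of that paper to all trees, by the cancellation
strategy it proposes in its Section~4.3.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:faithful}, if $k\ge2$ and
$t\in\{-148,\ \Bhat_\rho(k)+1\}$, then some choice of elements gives
$\rD^\rho\not\simeq\rH^\rho$.
\end{theorem}

\begin{proof}
For $t=-148$, put $(1/2,1/2)$ in two lanes and zeros elsewhere.  Since
$\fx(2^{-150})=0$, we get $D=0$, whereas $H=\fx(2^{-149})=\delta$.

For $t=\Bhat_\rho(k)+1$, let $j=\lceil T/144\rceil$.  By
\eqref{eq:threshold}, $1\le j\le m_\rho$.  Put $(6,6)$ in $j$ lanes of a
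largest proper subtree, $(-6,6)$ in one lane outside it, and zeros
elsewhere.  The top node of that subtree cannot be finite, as it would hold
$144j\ge T$.  Hence $D$ is non-finite.  But $0\le N=144(j-1)<T$, so $H$ is
finite. \qed
\end{proof}

Both exponent sums are attained under the cap, which allows every integer
$t$ in $[-254,250]$.

\subsection{The example again}

Adding 32 lanes from the left has $m_\rho=31$ and $\Bhat_\rho(32)=117$.  At
$t=118$ the construction has $T=4096$ and $j=29$, and yields the input of
Section~\ref{sec:intro}.  A balanced tree has $144m_\rho=2304<4096$, so the
same scales are safe for it.

\section{Comparison with the Original Proof}

The proof in~\cite[Sect.~3]{source} establishes lemmas for element scaling
(L1), rounding (L2), addition (L3), the overflow gap (L4), raw products and
sums (L5), and the scale product (L6).  We use none of them as a premise.
We keep that paper's machine, its common grid, and its coefficient bound
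$144k$.  The argument becomes simpler in three ways.

First, the analysis of the overflow gap disappears.  The original proof
justifies the test against $2^{128}$ by bounding the exponent from below and
comparing the grid spacing with the width of the interval above the largest
finite value.  In Lemma~\ref{lem:short} the two roundings agree \emph{before}
$\ov$ is applied, so the location of the overflow threshold never enters.

Second, the operations no longer need separate descriptions of their
binary32 behavior.  The three cases of L2, the two of L3, and the three of
L6 are all instances of $\fl=\fx$.  The only hypothesis to verify is a bound
on an integer coefficient, with no accompanying exponent range.

Third, one identity covers every reduction.  The original treats the direct
sum for $E\ge-149$, the direct sum for $E\le-150$, and the raw sum
separately, and it makes another induction for the safe band.  Here the
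first three are \eqref{eq:tree}, and the band is read off the machine.

\section{Related Work}

\paragraph{Scale placement.}
The problem, the machine, the endpoint $\Bhat_\rho(k)$, and the statements of
Theorems~\ref{thm:faithful} and~\ref{thm:safe} are due to
Vinayakumar~\cite{source}, whose proof of faithfulness is the only earlier
one we know.  That paper confirms the upper endpoint by SMT in 26
configurations, all of which Theorem~\ref{thm:sharp} covers.  Saiki et al.\
build a numerical model of the MX dot product and observe that uniform
binary32 evaluation can depart from their specification~\cite{saiki}.

\paragraph{Exact accumulation.}
It is classical that multiples of a common power of two add without error
while their coefficients fit the significand and nothing overflows.  The
fact underlies accurate summation~\cite{rump} and error-free matrix
multiplication~\cite{ozaki}, and wide fixed-point accumulators go back to
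Kulisch~\cite{kulisch}.  CertiSum applies the coefficient bound to MXFP4
under arbitrary reduction trees~\cite{certisum}.  Its exponent guards keep
nonzero intermediates normal and finite, whereas faithfulness must also
describe runs that overflow or round into the subnormal range.

\paragraph{Models of rounding.}
Flocq describes fixed-point and floating-point rounding by one formula with
different exponent functions~\cite{flocq}, and its IEEE operations, used in
CompCert, test for overflow after rounding~\cite{compcert}.  We take
\eqref{eq:fl} and this viewpoint from that work.  Lemma~\ref{lem:short} is
elementary in that setting, and we claim no novelty for it as a fact about
rounding.  Our contribution is to reduce faithfulness to it.

\section{Limitations}

The theorems assume the execution model and the bounds \eqref{eq:domain}
of~\cite{source}.  They do not address flush-to-zero or wider accumulators,
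and they compare results only under $\simeq$.  Sharpness means that the band
cannot be widened, and does not mean that every exponent sum outside it has
a witness.  For $t\le-156$, for instance, $144\cdot2^E<\delta/2$ and both
forms return zero.  The proofs have not been mechanized, and they concern
the mathematical machine rather than any software that encodes it.

\section{Conclusion}

Within the cap and the budget, neither form of an MXFP4 dot product ever
rounds a number with more than 24 significant bits.  On such numbers binary32
behaves as a fixed-point format, and the integer machine computes in that
format.  Safety and upper sharpness of the band then come down to one
comparison, between the capacity $144m_\rho$ of the largest proper subtree
and the threshold $2^{130-t}$.

\begin{thebibliography}{10}

\bibitem{compcert}
Boldo, S., Jourdan, J.H., Leroy, X., Melquiond, G.: Verified compilation of
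floating-point computations. J. Automated Reasoning \textbf{54}(2), 135--163
(2015)

\bibitem{flocq}
Boldo, S., Melquiond, G.: Flocq: A unified library for proving floating-point
algorithms in Coq. In: 20th IEEE Symposium on Computer Arithmetic,
pp.~243--252 (2011)

\bibitem{ieee}
IEEE: IEEE Standard for Floating-Point Arithmetic. IEEE Std 754-2019 (2019)

\bibitem{kulisch}
Kulisch, U.: Computer Arithmetic and Validity, 2nd edn. De Gruyter (2013)

\bibitem{ocp}
Open Compute Project: OCP Microscaling Formats (MX) Specification,
version 1.0 (2023)

\bibitem{ozaki}
Ozaki, K., Ogita, T., Oishi, S., Rump, S.M.: Error-free transformations of
matrix multiplication by using fast routines of matrix multiplication and its
applications. Numerical Algorithms \textbf{59}(1), 95--118 (2012)

\bibitem{certisum}
Rhyner, S., Gao, Y., de Lasa, S., Durvasula, S., Vijaykumar, N.: CertiSum:
Bitwise-identical MXFP4 training across platforms and parallelism layouts.
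arXiv:2611.21584 (2026)

\bibitem{rump}
Rump, S.M., Ogita, T., Oishi, S.: Accurate floating-point summation part I:
Faithful rounding. SIAM J. Scientific Computing \textbf{31}(1), 189--224
(2008)

\bibitem{saiki}
Saiki, B., Zorn, B., Richey, C., Tatlock, Z.: When double rounding is
correct. arXiv:2610.09005 (2026)

\bibitem{source}
Vinayakumar, S.: Deciding scale placement in MXFP4 dot products with integer
arithmetic. arXiv:2610.29445 (2026)

\end{thebibliography}

\end{document}
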